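\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cL}{\mathcal L}
\newcommand{\ii}{\mathrm i}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{EGGROLL, by Parts:\\ A Short Proof of the Finite-Rank Resolvent Formula}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
EGGROLL \citep{sarkar} trains large networks by evolution strategies whose weight perturbations are products of two thin Gaussian matrices. The main theorem of \citet{kaya} states that, at rank $r$ and radius $\sigma$, its expected update is $(I+\sigma^2\cL/r)^{-1}\nabla F$, where $F$ is the smoothed objective and $\cL$ is a second-order matrix operator. Their proof evaluates the characteristic function of the perturbation as a power of a determinant, differentiates it, and compares Fourier transforms. We give a proof that needs none of these computations. One integration by parts in each Gaussian factor yields two first-order equations, and substituting one into the other yields the formula. The theorem is recovered in full, and its pointwise part needs one Fourier moment of the objective instead of three.
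\end{abstract}

\section{Introduction}

Evolution strategies (ES) improve a fitness $f$ by evaluating it at randomly perturbed parameters and moving along the fitness-weighted average of the perturbations \citep{salimans}. For dense Gaussian perturbations, one integration by parts shows that the expected step is the gradient of a smoothed version of $f$.

EGGROLL \citep{sarkar} lowers the cost of a large population by perturbing a weight matrix $W\in\R^{m\times n}$ in the direction
\begin{equation}\label{eq:E}
E_r=\frac1{\sqrt r}AB^\top,\qquad A\in\R^{m\times r},\quad B\in\R^{n\times r},
\end{equation}
where the entries of $A$ and $B$ are independent standard Gaussians. The expected step then need not be a gradient. \citet[Theorem~2.2]{kaya} identify it exactly, as the image of the smoothed gradient under a resolvent. To do so, they first determine the characteristic function of $E_r$ in closed form. This suggests two questions: \emph{(i) can the resolvent be obtained without computing anything about the law of the product, and (ii) what else does such a derivation give?}

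The dense argument turns out to suffice if it is applied twice. Integrating by parts in $A$ expresses the expected step through an auxiliary matrix field. Integrating by parts in $B$ expresses that field through the smoothed objective and the expected step again. The resolvent solves the resulting linear equation.

\medskip
\noindent\textbf{This note makes two contributions.}
\begin{itemize}
\item We prove the resolvent formula for all dimensions, ranks, and radii, in both its distributional and pointwise forms. The only probabilistic identity used is Gaussian integration by parts.
\item We show that the same proof weakens the hypotheses of the pointwise and network statements, and that it gives the characteristic function of $E_r$ as a consequence.
\end{itemize}

\noindent\textbf{Related work.}
The theorem is due to \citet{kaya}, and theirs is the only earlier proof we know. Its case $m=n=1$ amounts to the variance-gamma Stein identity of \citet{gaunt14}. The idea of applying Stein's lemma to one Gaussian factor at a time is taken from the scalar argument of \citet[Proposition~2.3]{gaunt17}. Our contribution is to observe that this argument still closes after two steps for a matrix product, whose entries share factors, and that it proves the whole theorem. Appendix~\ref{app:related} gives further comparisons.

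\section{The mean-field equation}\label{sec:field}

Fix $m,n,r\ge1$ and $\sigma>0$, and set $\tau=\sigma/\sqrt r$. Inner products and norms of matrices are Frobenius. For a Borel fitness $f$ on $\R^{m\times n}$, real or complex, the smoothed objective and the mean field are
\begin{equation}\label{eq:defs}
F(W)=\E[f(W+\sigma E_r)],\qquad g(W)=\frac1\sigma\E[E_rf(W+\sigma E_r)].
\end{equation}
Let $D$ be the $m\times n$ matrix of partial derivatives $\partial_{ij}=\partial/\partial W_{ij}$, acting on matrix fields by matrix multiplication. Then $D(FI_n)=\nabla F$, and the operator of \citet{kaya} is
\begin{equation}\label{eq:L}
\cL=-DD^\top,\qquad\text{that is,}\qquad(\cL V)_{ij}=-\sum_{k,\ell}\partial_{i\ell}\partial_{k\ell}V_{kj}.
\end{equation}
Each of the two factors $D$ and $D^\top$ comes from one Gaussian factor of $E_r$.

\begin{lemma}[One equation per factor]\label{lem:parts}
Suppose that $f\in C^2$ and that its derivatives of orders $0$, $1$, and $2$ are polynomially bounded. Let $b$ be the first column of $B$, and put $H(W)=\E[bb^\top f(W+\sigma E_r)]$. Then $F$, $g$, and $H$ are $C^2$, and
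\begin{equation}\label{eq:system}
g=DH,\qquad H=FI_n+\tau^2D^\top g.
\end{equation}
\end{lemma}

Each equation is a single integration by parts, carried out in Appendix~\ref{app:lemma}. Substituting the second into the first gives $g=\nabla F+\tau^2DD^\top g$, or
\begin{equation}\label{eq:pde}
(I+\tau^2\cL)\,g=\nabla F.
\end{equation}
It remains to remove the smoothness assumption and invert the operator. In the statement below, $\Phi(T)=\E[e^{\ii\ip T{E_r}}]$. The proof uses only the bound $|\Phi|\le1$, and never the value of $\Phi$.

\begin{theorem}[Resolvent formula]\label{thm:main}
Suppose that
\begin{equation}\label{eq:growth}
N(f):=\int|f(W)|\,(1+\|W\|)^{-p}\,dW<\infty\qquad\text{for some }p\ge0.
\end{equation}
Then $F$ and $g$ are tempered distributions, and as such
\begin{equation}\label{eq:resolvent}
g=\Bigl(I+\frac{\sigma^2}r\cL\Bigr)^{-1}\nabla F.
\end{equation}
If $f(W)=\int e^{\ii\ip TW}\mu(dT)$ for a complex measure with $\int(1+\|T\|)\,|\mu|(dT)<\infty$, then both sides are continuous functions and agree at every $W$. Explicitly,
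\begin{equation}\label{eq:pointwise}
g(W)=\int\ii\,\Phi(\sigma T)\,(I_m+\tau^2TT^\top)^{-1}T\,e^{\ii\ip TW}\,\mu(dT).
\end{equation}
\end{theorem}

Appendix~\ref{app:main} contains the proof. The result includes Theorem~2.2 of \citet{kaya}. Every locally integrable function of at most polynomial growth satisfies \eqref{eq:growth}, and their pointwise hypothesis $\int(1+\|T\|^3)|\mu|(dT)<\infty$ implies ours. Under their hypothesis $f$ also has bounded continuous derivatives through order three. Lemma~\ref{lem:parts} then applies to $f$ itself, so \eqref{eq:pde} holds everywhere with classical derivatives as well.

\section{What does the shorter route give?}\label{sec:more}

The original proof \citep[Appendices~B.1 and~B.2]{kaya} has four computational stages. It integrates out one factor with the Gaussian characteristic function. It integrates out the other with the determinant formula for Gaussian quadratic forms. It differentiates the resulting log-determinant by matrix calculus. Finally, it expresses the Fourier transforms of $F$ and $g$ through $\Phi$ and $\nabla\Phi$ and compares them, at which point the determinant cancels. Here the two equations in \eqref{eq:system} and a routine convolution replace all four stages. The Fourier transform is needed only to give meaning to the inverse in \eqref{eq:resolvent} and to use the hypothesis on $\mu$.

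The closed form from which the original proof starts \citep[Theorem~2.1]{kaya} can now be read off from a single frequency.

\begin{corollary}[Characteristic function]\label{cor:law}
For every $T\in\R^{m\times n}$,
\begin{equation}
\nabla\Phi(T)=-\Phi(T)\,(I_m+TT^\top/r)^{-1}T,\qquad\Phi(T)=\det(I_m+TT^\top/r)^{-r/2}.
\end{equation}
\end{corollary}

The integrations by parts involve only one column of each factor, so other independent perturbations do not affect them. The blockwise identity of \citet[Corollary~E.1]{kaya} therefore extends to objectives that have no Fourier representation by a measure.

\begin{corollary}[Several weight matrices]\label{cor:network}
Let $f(W_1,\ldots,W_Q)$ satisfy \eqref{eq:growth} on the product of the matrix spaces. Let $\mathbf E=(E^{(1)},\ldots,E^{(Q)})$ have independent blocks of the form \eqref{eq:E}, with ranks $r_q$. Put $F(W)=\E[f(W+\sigma\mathbf E)]$ and $g_q(W)=\sigma^{-1}\E[E^{(q)}f(W+\sigma\mathbf E)]$, and let $\cL_q$ be the operator \eqref{eq:L} in the variable $W_q$. Then, as tempered distributions,
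\begin{equation}
\Bigl(I+\frac{\sigma^2}{r_q}\cL_q\Bigr)g_q=\nabla_{W_q}F,\qquad q=1,\ldots,Q.
\end{equation}
\end{corollary}

Both corollaries are proved in Appendix~\ref{app:cor}. Neither is used in the proof of Theorem~\ref{thm:main}.

\section{Conclusion}

The EGGROLL resolvent has the same origin as the gradient identity for dense Gaussian ES. One Gaussian factor calls for one integration by parts and gives $g=\nabla F$. Two factors call for two and give $g=\nabla F+\tau^2DD^\top g$. Like the original theorem, this argument concerns Gaussian factors and the update before fitness standardization.

\subsection*{AI use statement}
This note, including its proofs, was written by an AI system.

\appendix

\section{Additional related work}\label{app:related}

For $m=n=1$, $W=0$, and $Z=\sigma E_r$, equation~\eqref{eq:pde} reads
\[
\E\Bigl[\frac{\sigma^2}rZf''(Z)+\sigma^2f'(Z)-Zf(Z)\Bigr]=0.
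\]
\citet[Lemma~3.1 and Section~3.1.1]{gaunt14} derives this identity from the Bessel density of $Z$. \citet{gaunt17} treats products of scalar Gaussians by conditioning on the factors in turn. He then recovers characteristic functions by solving a differential equation, as we do in Corollary~\ref{cor:law}. \citet{gms} develop Stein operators for more general scalar products.

On matrix spaces, Stein identities have been developed for the matrix normal and Wishart laws \citep{gor,bailly}. Conditional on $A$, the matrix $E_r$ is Gaussian, so its law is a covariance mixture of the kind studied by \citet{kmp}. Second-order operators with linear coefficients, of the shape that appears inside the expectation in \eqref{eq:pde}, also occur in representation theory as Bessel operators \citep{ms}. Our proofs use no result from the works in this section.

\section{Proofs}\label{app:proofs}

We use three textbook facts. The first is Gaussian integration by parts \citep{stein}, and the others can be found in \citet[Chapter~9]{folland}. A smooth function is \emph{slowly increasing} if it and each of its derivatives are polynomially bounded.
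\begin{itemize}
\item[(F1)] If $\xi$ is a standard Gaussian vector and $h\in C^1$, with $h$ and $\nabla h$ polynomially bounded, then $\E[\xi_kh(\xi)]=\E[\partial_kh(\xi)]$.
\item[(F2)] The convolution of a tempered distribution with a Schwartz function is slowly increasing, and this convolution commutes with differentiation.
\item[(F3)] The Fourier transform is a bijection of the space of tempered distributions, and multiplication by a slowly increasing function preserves this space.
\end{itemize}

\subsection{Proof of Lemma~\ref{lem:parts}}\label{app:lemma}

\begin{proof}
Let $a$ and $b$ be the first columns of $A$ and $B$, and write $u=f(W+\tau AB^\top)$. The $r$ pairs of columns contribute equally to $\E[AB^\top u]$, so
\[
F=\E[u],\qquad\tau g=\E[ab^\top u],\qquad H=\E[bb^\top u].
\]
Gaussians have all moments, so the polynomial bounds allow two differentiations in $W$ under each expectation, with continuous results. By the chain rule,
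\[
\frac{\partial u}{\partial a_i}=\tau\sum_\ell b_\ell\,\partial_{i\ell}u,\qquad
\frac{\partial u}{\partial b_\ell}=\tau\sum_ka_k\,\partial_{k\ell}u.
\]
Apply (F1) to $h=b_ju$, once in the variable $a_i$ and once in the variable $b_\ell$:
\begin{align*}
\tau g_{ij}=\E[a_i\,b_ju]&=\tau\sum_\ell\partial_{i\ell}\,\E[b_\ell b_ju]=\tau\,(DH)_{ij},\\
H_{\ell j}=\E[b_\ell\,b_ju]&=\delta_{\ell j}\,\E[u]+\tau\sum_k\partial_{k\ell}\,\E[a_kb_ju]=\delta_{\ell j}F+\tau^2(D^\top g)_{\ell j}.
\end{align*}
These are the two equations in \eqref{eq:system}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{proof}
\emph{Removing smoothness.}
Since $1+\|W+Z\|\le(1+\|W\|)(1+\|Z\|)$, we have $N(f(\cdot+Z))\le(1+\|Z\|)^pN(f)$. Tonelli's theorem gives
\[
N\Bigl(\E\bigl[(1+\|E_r\|)\,|f(\cdot+\sigma E_r)|\bigr]\Bigr)\le N(f)\,\E\bigl[(1+\|E_r\|)(1+\sigma\|E_r\|)^p\bigr]<\infty.
\]
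Hence $F$ and $g$ exist almost everywhere and are tempered. Let $\varphi$ be a Schwartz function. By the same bound and Fubini's theorem, the fitness $f*\varphi$ has smoothed objective $F*\varphi$ and mean field $g*\varphi$. By (F2), Lemma~\ref{lem:parts} applies to $f*\varphi$, and \eqref{eq:pde} for this fitness says that
\[
\bigl((I+\tau^2\cL)g-\nabla F\bigr)*\varphi=0.
\]
Evaluating at the origin for all $\varphi$ proves \eqref{eq:pde} for $f$, in the sense of tempered distributions.

\emph{Inverting.}
By \eqref{eq:L}, the operator $I+\tau^2\cL$ is the Fourier multiplier $M(T)=I_m+\tau^2TT^\top\succeq I_m$, acting on the left. The entries of $M^{-1}$ are polynomials divided by the polynomial $\det M\ge1$, so they are slowly increasing. By (F3), $I+\tau^2\cL$ is invertible on matrix-valued tempered distributions, and its inverse is the multiplier $M^{-1}$. This proves \eqref{eq:resolvent}.

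\emph{Pointwise equality.}
Under the hypothesis on $\mu$, the fitness $f$ is bounded and continuous, so $g$ is continuous by dominated convergence. Since $|\Phi|\le1$, Fubini's theorem and differentiation under the integral give
\[
\nabla F(W)=\int\ii\,\Phi(\sigma T)\,T\,e^{\ii\ip TW}\,\mu(dT).
\]
The multiplier $M^{-1}$ sends this field to the integral in \eqref{eq:pointwise}, which converges absolutely and is continuous in $W$ because $\|M^{-1}T\|\le\|T\|$. Continuous functions that agree as distributions agree everywhere.
\end{proof}

\subsection{Proofs of Corollaries~\ref{cor:law} and~\ref{cor:network}}\label{app:cor}

\begin{proof}[Proof of Corollary~\ref{cor:law}]
Take $\sigma=1$, $\mu=\delta_T$, and $W=0$ in \eqref{eq:pointwise}. The left side is $\E[E_re^{\ii\ip T{E_r}}]=-\ii\nabla\Phi(T)$, which gives the first formula. If $s_j$ are the singular values of $T$, it follows that $y(t)=\Phi(tT)$ satisfies
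\[
y'(t)=-y(t)\sum_j\frac{ts_j^2}{1+t^2s_j^2/r},\qquad y(0)=1.
\]
The unique solution is $y(t)=\prod_j(1+t^2s_j^2/r)^{-r/2}$, and $t=1$ gives the second formula.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:network}]
First let $f$ be slowly increasing. In Appendix~\ref{app:lemma}, take $u=f(W+\sigma\mathbf E)$ and $\tau=\sigma/\sqrt{r_q}$. Let $a$ and $b$ be the first columns of the factors of $E^{(q)}$, and let $D$ differentiate in $W_q$. The other blocks do not depend on $a$ or $b$, so the chain rule and both applications of (F1) are unchanged. This gives \eqref{eq:system}, and hence \eqref{eq:pde}, for $g_q$. The first paragraph of Appendix~\ref{app:main}, applied on the product space, extends the identity to every $f$ satisfying \eqref{eq:growth}.
\end{proof}

\end{document}
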